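\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hyp}{\mathcal{H}}

\title{The minimal number of jumps of Stochastic Langevin Monte Carlo for (weakly) log-concave posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous time Stochastic Langevin Monte Carlo drives a Langevin diffusion in $\R^d$ with one of $n$ observations at a time, and its cost is the number of jumps of the active observation. We determine how small this cost can be when the Poisson clock is replaced by an arbitrary rule. We work in the weakly convex framework of Crespo, Gadat and Gendre, with Kurdyka-\L ojasiewicz exponent $r\in[0,1)$ and single-observation modes within distance $\sqrt d\log^\beta n$ of the origin. The worst-case number of jumps needed to reach entropy $\varepsilon$ is, up to constants,
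$$\sqrt n\,\big(d\log^{2\beta}n\big)^{\frac12+r}\log(d/\varepsilon),$$
provided that $n$ is at least a fixed power of $d$ and $e^{-\min(n,d-1)}\le\varepsilon\le1$. The lower bound holds even for rules that know the whole sample and the whole future of the Brownian motion, and that use weighted mini-batches of up to $\min(n,d-1)/4$ observations. It is attained by a non-anticipating rule that uses one observation at a time.
\end{abstract}

\section{Stochastic Langevin dynamics with a free clock and main results}

\subsection{Introduction}

\paragraph{Motivations}
Stochastic Langevin Monte Carlo (SLMC) \cite{WT} replaces the gradient of a log-posterior by the contribution of a few observations. Crespo, Gadat and Gendre \cite{CGG} study a continuous time version, in which the active observation is resampled by a Poisson clock, for posteriors whose curvature vanishes at a speed given by an exponent $r$. They tune the clock with the aim of minimizing the mean number of jumps. Their intensity and horizon lead to a number of jumps of order at least $n(d\log^{2\beta}n)^{(1+r)(2+r)}$.

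A Poisson clock is only one way to go through the data. One may reshuffle them, vary the holding times, select observations according to the current position, or maintain a small weighted coreset. Our purpose is to find the smallest number of jumps that \emph{any} such rule can achieve, as a function of $n$, $d$, $r$ and the accuracy.

\paragraph{State of the art}
The bias of the Poisson clock is bounded from above in \cite{JLL}. The cost of discretized SLMC with random batches is analyzed in \cite{Nag,Majka}, and random reshuffling in \cite{SW}. These results concern specific rules.

Lower bounds for wide classes of algorithms are known for subsampling MCMC \cite{JPS} and for stochastic gradient oracles \cite{CBL,CCDR,OW}. They measure the difficulty of learning an unknown target. They do not constrain a rule that knows the sample, and in our setting such arguments cannot go beyond $n$ jumps, which suffice to read everything.

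The closest results come from optimization. Rajput, Lee and Papailiopoulos \cite{RLP} and Cha, Lee and Yun \cite{CLY} bound the error of constant step stochastic gradient descent run along arbitrary permutations. For smoothness $L$, strong convexity $\lambda$ and gradient noise $\sigma$, the lower bound of \cite{CLY} after $N$ steps is $L\sigma^2/(\lambda N)^2$. Equating it to $1$ suggests the polynomial factor that we obtain. That bound does not cover free holding times, weights or thermal noise, and its polynomial dependence on the accuracy does not carry over to our problem. To our knowledge, no lower bound beyond the cost of reading the data was known for arbitrary rules in SLMC.

Subsections \ref{ss:algo}, \ref{ss:ent} and \ref{ss:hyp} describe the dynamics, the criterion and the assumptions. The results are stated in Subsection \ref{ss:main}.

\subsection{Continuous time evolution}\label{ss:algo}

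Given a model $(p_\theta)_{\theta\in\R^d}$, a prior $\pi_0$ and a sample $(\X_1,\ldots,\X_n)$, we set
$$\ell_i(\theta)=-\log p_\theta(\X_i),\qquad U_i=-\log\pi_0+n\ell_i,\qquad \mu_n\propto\exp\Big(-\frac1n\sum_{i=1}^nU_i\Big).$$
Let $B$ be a standard Brownian motion in $\R^d$, independent of the starting point $\theta_0$.

\begin{definition}
A \emph{schedule of capacity $m$} is a measurable process $(A_t,w(t))_{t\ge0}$, defined on the same space as $(\theta_0,B)$, with the following properties. The set $A_t\subset\{1,\ldots,n\}$ has at most $m$ elements, is right-continuous in $t$, and changes finitely many times on bounded intervals. The vector $w(t)$ is a probability vector supported by $A_t$. The associated process and number of jumps are
\begin{equation}\label{eq:sde}
\rmd\theta_t=-\sum_{i\in A_t}w_i(t)\nabla U_i(\theta_t)\,\rmd t+\sqrt2\,\rmd B_t,\qquad N(t,t']=\sum_{t<u\le t'}|A_u\setminus A_{u-}|.
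\end{equation}
A \emph{clock} is a schedule $A_t=\{X_t\}$ of capacity $1$ that is adapted to a filtration in which $B$ is a Brownian motion and $\theta_0$ is known at time $0$.
\end{definition}

Since the noise is additive, \eqref{eq:sde} is solved path by path. A schedule may therefore depend on the sample and on the entire path of $B$. The algorithm of \cite{CGG} is the clock that redraws $X_t$ uniformly at the rings of a Poisson process of intensity $\alpha$.

\subsection{Entropic divergence}\label{ss:ent}

As in \cite{CGG}, the output is $\theta_T$ for a deterministic horizon $T$, and its quality is measured by the relative entropy
$$J_T=\Ent(\mathrm{Law}(\theta_T)\mid\mu_n),\qquad \Ent(\pi\mid\pi')=\int\log\frac{\rmd\pi}{\rmd\pi'}\,\rmd\pi .$$
We also write $\TV_T=\sup_A|\P(\theta_T\in A)-\mu_n(A)|$. The cost is $\E N(0,T]$.

\subsection{Main assumptions}\label{ss:hyp}

Throughout, $n\ge4$, $d\ge5$, $r\in[0,1)$, $\beta\ge0$, and
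$$R^2=d\log^{2\beta}n,\qquad k=\min(n,d-1).$$
The following hypotheses are taken from \cite{CGG}, the last two in a weaker form.

\medskip\noindent\textbf{Hypothesis $\Hyp^r_{KL}(\mathfrak c,L)$.} Each $\ell_i$ is $\mathcal C^2$, has a positive minimum, and satisfies $\mathfrak c\,\ell_i^{-r}I\preceq\nabla^2\ell_i\preceq LI$.

\smallskip\noindent\textbf{Hypothesis $\Hyp_{\pi_0}(L_0)$.} The function $-\log\pi_0$ is $\mathcal C^2$, positive and convex, with an $L_0$-Lipschitz gradient.

\smallskip\noindent\textbf{Hypothesis $\Hyp_{\min}(K)$.} For each $i$, $|\arg\min U_i|\le KR$ and $\min U_i\le KnR^2$.

\smallskip\noindent\textbf{Hypothesis $\Hyp_{n_0}$.} $\theta_0\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2\le(nL+L_0)^{-1}$.

\medskip
The authors of \cite{CGG} require $\min U_i\le Kd$. When $r>0$ this forces $n=O(d)$, because $\Hyp^r_{KL}$ implies $\ell_i\ge(\mathfrak c/L)^{1/r}$. Our hard example satisfies $\min U_i\le K(R^2+n\one_{r>0})$. For $\beta=0$ it therefore meets their stricter requirement, up to the constant, whenever any model does.

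The letters $c,C$ denote positive constants that depend only on $(\mathfrak c,L,L_0,K,r,\beta)$ and may change from line to line.

\subsection{Minimal number of jumps}\label{ss:main}

\begin{theorem}[Lower bound]\label{th:low}
There exist a model, a Gaussian prior and a sample that satisfy $\Hyp^r_{KL}(1/16,6)$, $\Hyp_{\pi_0}(1)$ and $\Hyp_{\min}(K)$, with $K$ depending only on $r$, and for which the following holds under $\Hyp_{n_0}$. Consider any schedule of capacity at most $k/4$ and any $T\ge0$.
\begin{itemize}
\item[$i)$] If $e^{-k}\le\varepsilon\le1$ and $J_T\le\varepsilon$, then
$$\E N(0,T]\ge\tfrac18\sqrt n\,R^{1+2r}\log(k/\varepsilon).$$
\item[$ii)$] If $e^{-k}\le\varepsilon\le10^{-3}$ and $\TV_T\le\varepsilon$, then $\E N(0,T]\ge\frac18\sqrt n\,R^{1+2r}\log(1/\varepsilon)$.
\item[$iii)$] For the Poisson clock with intensity $\alpha<n^{3/2}R/2$, we have $J_T\ge k/4$.
\end{itemize}
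\end{theorem}

\begin{theorem}[Upper bound]\label{th:up}
Assume $\Hyp^r_{KL}(\mathfrak c,L)$, $\Hyp_{\pi_0}(L_0)$, $\Hyp_{\min}(K)$ and $\Hyp_{n_0}$. For every $\varepsilon\in(0,1]$, there exist a clock and a horizon $T\le Cn^{-1}R^{2r}\log(nd/\varepsilon)$ such that
$$J_T\le\varepsilon\qquad\text{and}\qquad\E N(0,T]\le C\sqrt n\,R^{1+2r}\log(d/\varepsilon).$$
\end{theorem}

The two bounds match up to a constant when $n$ is at least a fixed power of $d$ and $\varepsilon\ge e^{-k}$. Let us comment on their scope.
\begin{itemize}
\item In the worst case, foresight, weights and mini-batches save only a constant factor. When $n\ll R^{2+4r}$, every schedule of capacity at most $k/4$ needs many passes through the data. Some limit on the capacity is necessary: on our example, a fixed weighted batch of size $k$ reproduces the full gradient.

\item Our example has a condition number of order $\kappa=R^{2r}$, so for $\beta=0$ the lower bound reads $\kappa\sqrt{nd}\log(k/\varepsilon)$. Finite-sum samplers that are not of the form \eqref{eq:sde} use $\tilde O(n+\kappa\sqrt{nd})$ queries from a suitable start \cite{LST,CCDR}. No schedule in Theorem \ref{th:low} improves on the second term by more than logarithms.

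\item Point $iii)$ contradicts Theorem 1.1 of the arXiv version of \cite{CGG}, according to which $J_t\to0$ for every fixed intensity. The discrepancy comes from the term $I_{2,t}$ in the proof of their Proposition 3.2. There, the generator is integrated against $m_t(\theta,\X_j)$ but is evaluated with the drift of $\X_i$ instead of that of $\X_j$. We use only the framework of that paper.

\item The clock of Theorem \ref{th:up} is a witness of sharpness, not a practical algorithm: its decisions use the full gradient and draws from tempered posteriors. Theorem \ref{th:low} concerns a worst-case sample and does not cover drifts with control variates. We do not determine the exact order when $\varepsilon<e^{-k}$.
\end{itemize}

Section \ref{s:tools} gathers the Markov tools, and Section \ref{s:proofs} proves both theorems. Sections \ref{s:KL} and \ref{s:semi} contain the technical results on the potentials and on the coupled dynamics.

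\section{Markov tools}\label{s:tools}

From now on we work with $z_t=\sqrt n\,\theta_{t/n}$, and all times refer to this process. It solves \eqref{eq:sde} with the potentials $V_i(z)=U_i(z/\sqrt n)$ and a new Brownian motion, still denoted by $B$. Divergences and numbers of jumps are unchanged. We set
$$V=\frac1n\sum_iV_i,\qquad \bar V=V-\min V,\qquad S=\sqrt n\,R,\qquad\kappa=R^{2r},\qquad D=S\sqrt\kappa .$$
Thus $\sqrt n\,R^{1+2r}=S\kappa$, and we have $1\le\kappa\le S^2$ and $k\le S$. For a temperature $\tau\in[1,S^2/d]$, let $\mu^\tau\propto e^{-V/\tau}$. The rescaled posterior is $\mu=\mu^1$, and $\nu$ is the uniform law on $\{1,\ldots,n\}$.

The rest of this section is needed only for Theorem \ref{th:up}. We define
$$W_i=V_i-V,\qquad g_i=\Delta W_i-\tau^{-1}\langle\nabla V,\nabla W_i\rangle,\qquad q_{ij}=\frac1n(g_i-g_j)_+ .$$
The \emph{guide at temperature $\tau$} is the Markov process $(\xi_t,X_t)$ with generator
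$$\mathcal L\varphi(\xi,i)=\tau\Delta\varphi_i(\xi)-\langle\nabla V_i(\xi),\nabla\varphi_i(\xi)\rangle+\sum_jq_{ij}(\xi)\big(\varphi_j(\xi)-\varphi_i(\xi)\big),$$
where $\varphi_i=\varphi(\cdot,i)$. Balancing a transport term by positive-part jump rates is the mechanism of the Zig-Zag sampler \cite{BFR}. State-dependent switching of Langevin diffusions is used for mixtures in \cite{Tre}.

We construct the guide from $B$ and an independent Poisson measure $\Pi$ of unit intensity on $\R_+\times\{1,\ldots,n\}\times\R_+$. The position solves $\rmd\xi_t=-\nabla V_{X_t}(\xi_t)\rmd t+\sqrt{2\tau}\,\rmd B_t$, and at an atom $(t,j,u)$ the label moves to $j$ if $u\le q_{X_{t-}j}(\xi_t)$. The drifts are Lipschitz, so $\xi$ is bounded on bounded intervals whatever the labels. As the rates are continuous, jumps do not accumulate. The martingale problem is well posed, by bounded perturbation and localization \cite[Ch.~4, \S6 and \S10]{EK}.

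\begin{proposition}\label{pr:guide}
The law $\mu^\tau\otimes\nu$ is invariant for the guide. Under this law, the mean number of jumps per unit of time is at most $CS/\sqrt\tau$.
\end{proposition}

\begin{proof}
Let $\varphi$ be smooth and compactly supported. Integration by parts gives
$$\int\big(\tau\Delta\varphi_i-\langle\nabla V_i,\nabla\varphi_i\rangle\big)\rmd\mu^\tau=-\int\langle\nabla W_i,\nabla\varphi_i\rangle\,\rmd\mu^\tau=\int g_i\varphi_i\,\rmd\mu^\tau .$$
Since $\sum_jg_j=0$, we also have
$$\sum_{i,j}q_{ij}(\varphi_j-\varphi_i)=\sum_i\varphi_i\sum_j(q_{ji}-q_{ij})=-\sum_ig_i\varphi_i .$$
Hence $\int\mathcal L\varphi\,\rmd(\mu^\tau\otimes\nu)=0$. The operator $\mathcal L$ satisfies the positive maximum principle on a dense subalgebra of $\mathcal C_0$. For such an operator, Echeverr\'ia's theorem \cite[Ch.~4, Theorem 9.17]{EK} turns this identity into a stationary solution of the martingale problem, and invariance follows from well-posedness.

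The mean jump rate is at most $\frac1n\sum_i\mu^\tau(|g_i|)$. The integrated Bochner formula \cite{BGL}, which extends to $W_i$ by mollification since $\nabla^2W_i$ is bounded and continuous, reads
$$\mu^\tau(g_i^2)=\mu^\tau\Big(\|\nabla^2W_i\|_{HS}^2+\tau^{-1}\langle\nabla W_i,\nabla^2V\,\nabla W_i\rangle\Big).$$
By Proposition \ref{pr:growth}, the Hessians have operator norm at most $C$, $\frac1n\sum_i|\nabla W_i|^2\le\frac1n\sum_i|\nabla V_i|^2\le CV$, and $\mu^\tau(V)\le CS^2$. The rate is thus at most $C(d+S^2/\tau)^{1/2}\le CS/\sqrt\tau$.
\end{proof}

\begin{lemma}\label{le:girs}
Let $\tau=1$ and $(\xi_{t_0},X_{t_0})\sim\mu\otimes\nu$. On $[t_0,T]$, add to the equation of $\xi$ an adapted drift $v_t$ that is bounded by a random variable known at time $t_0$, and keep the same jump rule. Then
$$\Ent(\mathrm{Law}(\xi_t)\mid\mu)\le\frac14\E\int_{t_0}^T|v_u|^2\rmd u\qquad\text{for all }t\in[t_0,T].$$
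\end{lemma}

\begin{proof}
Let $\mathbb Q$ have density $\exp(-2^{-1/2}\int_{t_0}^T\langle v,\rmd B\rangle-\frac14\int_{t_0}^T|v|^2)$ with respect to $\P$. By Girsanov's theorem, under $\mathbb Q$ the process $B+2^{-1/2}\int_{t_0}^\cdot v$ is a Brownian motion, $\Pi$ remains a Poisson measure in the same filtration, and the law of the past at $t_0$ is unchanged. So $(\xi,X)$ is a stationary guide under $\mathbb Q$. The right-hand side equals $\Ent(\P\mid\mathbb Q)$, and the claim follows from the data processing inequality.
\end{proof}

\section{Proof of the main results}\label{s:proofs}

\subsection{The hard posterior}\label{ss:hard}

The example has $k$ fast coordinates $x$ and one slow coordinate. The observations act only on $x$. Whenever $x$ leaves a ball, the slow coordinate is pushed downwards, and no schedule can push it back. The process must therefore stay in the ball for a long time, which requires frequent jumps. Asymmetric potentials that convert fluctuations into drift were used for shuffled gradient descent in \cite{RGP}.

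Fix a smooth $\Psi:\R\to\R_+$ that vanishes on $\R_-$, with $0\le\Psi''\le1$ and $\Psi''=1$ on $[1,\infty)$. Then $(u-1)_+\le\Psi'(u)\le u_+$. For $x\in\R^k$ and $u\in\R$, let
$$\Gamma(x,u)=\Psi(u+|x|)+\Psi(u-|x|).$$
This function is smooth, being smooth and even in $|x|$. The eigenvalues of its Hessian are $2\Psi''(u\pm|x|)$ and $\lambda_\Gamma=(\Psi'(u+|x|)-\Psi'(u-|x|))/|x|\in[0,2]$. Hence
\begin{equation}\label{eq:Gamma}
0\preceq\nabla^2\Gamma\preceq2I,\quad\nabla_x\Gamma=\lambda_\Gamma x,\quad\partial_u\Gamma\ge\Psi'(u+|x|),\quad\partial_u^2\Gamma\ge\Psi''(u+|x|).
\end{equation}
We write $z=(x,y,x')\in\R^k\times\R\times\R^{d-k-1}$ and set
$$a=100\sqrt k,\qquad s=\frac y{\sqrt\kappa}-a,\qquad M=\frac{300\,S}{\sqrt{1-r}},\qquad M'=\frac M{\sqrt\kappa},\qquad Q=1000\,M .$$
Since $M'^2=300^2\,nR^{2-2r}/(1-r)$ and $\log R^2\le R^{2-2r}/(1-r)$, we have
\begin{equation}\label{eq:M}
M'\ge3a\qquad\text{and}\qquad\log\kappa\le M'^2/9 .
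\end{equation}

Split $\{1,\ldots,n\}$ into $k$ classes of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Let $j(i)$ be the class of $i$, and let $f\in\R^k$ be the vector of class frequencies, so that $\frac1{2k}\le f_j\le\frac2k$. With $(e_j)$ the canonical basis, the vectors $b_i=Q(e_{j(i)}-f)$ satisfy $\sum_ib_i=0$ and $Q/2\le|b_i|\le2Q$. Up to additive constants, our potentials are $V=V^\circ$ and $V_i=V^\circ+\langle b_i,x\rangle$, where
\begin{equation}\label{eq:V}
V^\circ(z)=\tfrac12\big(|x|^2+s^2+|x'|^2\big)+\Gamma(x,s-2a)+\Gamma(x,y-M)+\Psi(-y-M).
\end{equation}
The term $\Gamma(x,s-2a)$ produces the downward push. The last two terms act far from the posterior and only serve to meet the hypotheses.

\begin{proposition}\label{pr:model}
These potentials arise from a model, a Gaussian prior and a sample that satisfy $\Hyp^r_{KL}(1/16,6)$, $\Hyp_{\pi_0}(1)$ and $\Hyp_{\min}(K)$, where $K$ depends only on $r$. Moreover, $\min U_i\le K(R^2+n\one_{r>0})$.
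\end{proposition}

The proof is given in Section \ref{s:KL}. Until the end of Subsection \ref{ss:low}, we fix a schedule of capacity at most $k/4$ and write
$$\rho_t=\P(|x_t|>7a),\qquad\Theta_T=e^{-T/\kappa}+\frac1\kappa\int_0^Te^{-(T-t)/\kappa}\rho_t\,\rmd t .$$

\subsection{Evolution of the slow coordinate}

\begin{proposition}\label{pr:slow}
For every $T\ge0$, we have $\Theta_T\le\min\big(\sqrt{2J_T}/a,\;6\,\TV_T\big)+10e^{-2000k}$.
\end{proposition}

\begin{proof}
The weights sum to $1$, so the equation of $s$ involves the schedule only through $x$:
$$\rmd s_t=-\kappa^{-1}(s_t+\phi_t-\psi_t)\,\rmd t+\sqrt{2/\kappa}\,\rmd B^y_t .$$
Here, by \eqref{eq:Gamma},
\begin{align*}
\phi_t&=\partial_u\Gamma(x_t,s_t-2a)+\sqrt\kappa\,\partial_u\Gamma(x_t,y_t-M)\ge\Psi'(|x_t|+s_t-2a)\ge0,\\
\psi_t&=\sqrt\kappa\,\Psi'(-y_t-M)\le\kappa(-s_t-a-M')_+ .
\end{align*}
Let $\bar s$ solve the same equation without $\phi$ and $\psi$, with $\bar s_0=s_0$. This process does not depend on the schedule. By $\Hyp_{n_0}$, $\bar s_t$ is Gaussian with mean $-ae^{-t/\kappa}$ and variance at most $1$.

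\emph{Pathwise comparison.} The gap $\zeta=\bar s-s$ is $\mathcal C^1$ and satisfies $\kappa\zeta'=-\zeta+\phi-\psi$. Let $h=\min(\zeta,a)$.
\begin{itemize}
\item If $\zeta_t<a$, then $s_t>\bar s_t-a$, and so $\psi_t\le\kappa(-\bar s_t-M')_+$. If in addition $|x_t|>7a$ and $\bar s_t\ge-2a$, then $\phi_t\ge\Psi'(2a)\ge a$.
\item For almost every $t$ with $\zeta_t\ge a$, we have $\kappa h'_t=0=-h_t+a$.
\end{itemize}
Consequently, for almost every $t$,
$$\kappa h_t'\ge-h_t+a\one_{|x_t|>7a}-a\one_{\bar s_t<-2a}-\kappa(-\bar s_t-M')_+ .$$
A centered Gaussian $G$ with variance at most $1$ satisfies $\P(G>u)\le e^{-u^2/2}$ and $\E(G-u)_+\le e^{-u^2/2}$ for $u\ge0$. With \eqref{eq:M}, the last two terms have expectations at most $ae^{-a^2/2}$ and $\kappa e^{-2M'^2/9}\le e^{-a^2}$. Integrating from $h_0=0$ and taking expectations, we obtain
\begin{equation}\label{eq:h}
\E[h_T-\bar s_T]\ge a\Theta_T-ae^{-a^2/2}-e^{-a^2}.
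\end{equation}

\emph{A test function.} Let $\chi(s)=\max(-3a,\min(s,3a))$. Since $s_T\le\bar s_T-h_T$ and $h_T\le a$,
\begin{equation}\label{eq:chi}
\chi(s_T)\le\bar s_T-h_T+(-\bar s_T-2a)_+ ,
\end{equation}
and the last term has expectation at most $e^{-a^2/2}$.

Let $\mu_G$ be the standard Gaussian law in the coordinates $(x,s,x')$. The last three terms of \eqref{eq:V} are nonnegative, and by \eqref{eq:M} they vanish on $\{|x|^2+s^2\le a^2\}$. Hence $\mu\ge\mu_G$ on this set. The total variation distance between $\mu$ and $\mu_G$ is therefore at most
$$\mu_G(|x|^2+s^2>a^2)\le2^{(k+1)/2}e^{-a^2/4}\le e^{-a^2/5}.$$
As $\mu_G(\chi)=0$, this gives $\mu(\chi)\ge-6ae^{-a^2/5}$. Combining with \eqref{eq:h} and \eqref{eq:chi}, and using $a^2/5=2000k$, we get
$$\mu(\chi)-\E\chi(s_T)\ge a\big(\Theta_T-10e^{-2000k}\big).$$
The left-hand side is at most $6a\,\TV_T$. It is also at most $\sqrt{2J_T}$. Indeed, in the coordinates $(x,s,x')$, $\chi$ is $1$-Lipschitz and $\mu$ is $1$-strongly log-concave, and such a measure satisfies the transport inequality $\mathcal W_1(\cdot,\mu)^2\le2\,\Ent(\cdot\mid\mu)$ \cite{BG,BGL}.
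\end{proof}

\subsection{Evolution of the fast coordinates}

The $b_i$ are the vertices of a simplex, a classical hard case for rearranging vector sums (see \cite{Bar}): averages of at most half of them stay far from $0$. Let $\delta=k/(5S)$, which is at most $1/5$.

\begin{proposition}\label{pr:fast}
For every $t\ge0$, we have $\E N(t,t+\delta]\ge\frac k4\,(0.99-\rho_t-\rho_{t+\delta})$.
\end{proposition}

\begin{proof}
By \eqref{eq:Gamma},
$$\rmd x_u=-\lambda_ux_u\,\rmd u-\bar b_u\,\rmd u+\sqrt2\,\rmd B^x_u,\qquad\lambda_u\in[1,5],\qquad\bar b_u=\sum_iw_i(u)b_i .$$
For $u\in[t,t+\delta]$, set $G_u=\sqrt2(B^x_u-B^x_t)$ and $E_u=\exp(-\int_u^{t+\delta}\lambda)\in[e^{-1},1]$. Variation of constants in the ordinary differential equation satisfied by $x-G$ gives
$$\int_t^{t+\delta}E_u\bar b_u\,\rmd u=E_tx_t-x_{t+\delta}+G_{t+\delta}-\int_t^{t+\delta}\lambda_uE_uG_u\,\rmd u .$$
Consider the event where $|x_t|\le7a$, $|x_{t+\delta}|\le7a$ and $\sup|G|\le a$. Doob's inequality gives $\P(\sup|G|>a)\le2k\delta/a^2\le0.01$, so this event has probability at least $0.99-\rho_t-\rho_{t+\delta}$. On it, since $\int\lambda_uE_u\,\rmd u\le1$, the left-hand side has norm at most $16a$.

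Now suppose that $N(t,t+\delta]\le k/4$. Then at most $k/2$ observations are active during $[t,t+\delta]$, so at least $k/2$ classes are absent. For each absent class $j$, the $j$-th coordinate of $\bar b_u$ equals $-Qf_j$ throughout the interval. Hence
$$\Big|\int_t^{t+\delta}E_u\bar b_u\,\rmd u\Big|\ge\frac\delta e\cdot\frac Q{2k}\sqrt{\frac k2}\ge\frac{\delta Q}{8\sqrt k}\ge75a .$$
It follows that $N(t,t+\delta]>k/4$ on the event above.
\end{proof}

\subsection{Lower bound on the number of jumps}\label{ss:low}

\begin{proof}[Proof of Theorem \ref{th:low}]
Assume that $\Theta_T\le\eta\le1/100$, and let $H=\frac\kappa2\log(1/\eta)\ge2\kappa$. The two terms of $\Theta_T$ give
$$T\ge2H\qquad\text{and}\qquad\int_{T-H}^T\rho_t\,\rmd t\le\kappa\eta e^{H/\kappa}=\kappa\sqrt\eta\le\frac H{20}.$$
We integrate Proposition \ref{pr:fast} over $t\in[T-H,T-\delta]$, an interval of length at least $0.9H$. Each jump is counted for a set of times $t$ of length at most $\delta$, so
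$$\delta\,\E N(T-H,T]\ge\frac k4\Big(0.99\times0.9\,H-\frac H{10}\Big)\ge\frac{3kH}{16}.$$
With $\delta=k/(5S)$, this yields
\begin{equation}\label{eq:window}
\E N(T-H,T]\ge\frac{SH}2=\frac{S\kappa}4\log\frac1\eta .
\end{equation}

\noindent$i)$ By Proposition \ref{pr:slow} and $\varepsilon\ge e^{-k}$, we may take $\eta=2\sqrt\varepsilon/a=\frac1{50}\sqrt{\varepsilon/k}$.

\noindent$ii)$ In the same way, we may take $\eta=7\varepsilon\le\min(\sqrt\varepsilon,1/100)$.

\noindent$iii)$ The rescaled intensity is $\alpha/n<S/2$, so \eqref{eq:window} cannot hold. Hence $\Theta_T>1/100$ for every $T$, and Proposition \ref{pr:slow} gives $\sqrt{2J_T}\ge0.9\sqrt k$.
\end{proof}

\subsection{Entropic convergence with an optimal clock}

We return to a general model. \emph{Following a guide} at temperature $\tau$ from time $t_0$ means the following. We draw $(\xi_{t_0},X_{t_0})\sim\mu^\tau\otimes\nu$ independently of the past, run the guide with the Brownian motion that drives $z$, and use its label $X_t$ as the active observation for $z$. To handle the vanishing curvature, we use the weights
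$$\omega(z)=\exp\Big(\gamma\sqrt{1+|z|^2/D^2}\Big),\qquad\Omega(z,\xi)=\exp\Big(\gamma\sqrt{1+(|z|^2+|\xi|^2)/D^2}\Big),$$
which satisfy $1\le\omega(z)\le\Omega(z,\xi)\le\omega(z)\omega(\xi)$. The next result is proved in Section \ref{s:semi}.

\begin{proposition}\label{pr:contr}
There is a constant $\gamma>0$ such that, for all $\tau\in[1,S^2/d]$:
\begin{itemize}
\item[$i)$] $\mu^\tau(\omega^2)\le C$, and $\sup_t\E\,\omega(z_t)^2\le C$ for every clock.
\item[$ii)$] While a guide is followed from time $t_0$, the quantity $\mathcal D_t=\E[\Omega(z_t,\xi_t)|z_t-\xi_t|^2]$ satisfies
$$\mathcal D_t\le e^{-c(t-t_0)/\kappa}\,\mathcal D_{t_0}+C\kappa\tau d\,\one_{\tau>1}.$$
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:up}]
The clock has three phases.

\smallskip\noindent\emph{Phase 1: cooling.} Hot guides jump less often, which will save a factor $\log n$. Let $j_0=\lfloor\log_4(S^2/d)\rfloor$. For $j=j_0,\ldots,1$, we follow a new guide at temperature $\tau=4^j$ during a time $C_0\kappa$, where $C_0$ is chosen below.

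Let $z^\star=\arg\min V$ and $\mathcal M_t=\E[\omega(z_t)|z_t-z^\star|^2]$. Consider one stage $[t_0,t_1]$, during which $\xi_t\sim\mu^\tau$. We use the bound $\mu^\tau(|\xi-z^\star|^4)\le C(\kappa\tau d)^2$ of Proposition \ref{pr:growth}, Proposition \ref{pr:contr} $i)$, the Cauchy-Schwarz inequality and the independence at time $t_0$. They give
\begin{equation}\label{eq:stage}
\mathcal D_{t_0}\le C(\mathcal M_{t_0}+\kappa\tau d),\qquad\mathcal M_{t_1}\le2\mathcal D_{t_1}+C\kappa\tau d .
\end{equation}
By Proposition \ref{pr:contr} $ii)$, for $C_0$ large enough we have $\mathcal M_{t_1}\le\mathcal M_{t_0}/8+C'\kappa\tau d$, for some constant $C'$. For any $C_*\ge8C'$, the bound $\mathcal M_{t_0}\le C_*\kappa\tau d$ therefore implies $\mathcal M_{t_1}\le C_*\kappa(\tau/4)d$.

Initially, $\Hyp_{n_0}$ and $|z^\star|\le CD$ give $\mathcal M_0\le CD^2\le4C\kappa4^{j_0}d$. By induction, $\mathcal M\le C\kappa d$ at the end of the phase. By Proposition \ref{pr:guide}, and counting one jump for each new guide, the cost of the phase is at most
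$$j_0+\sum_{j\ge1}C\kappa S2^{-j}\le CS\kappa .$$

\smallskip\noindent\emph{Phase 2: contraction.} We follow a new guide at temperature $1$. It starts with $\mathcal D\le C\kappa d$, by the first bound in \eqref{eq:stage}. After a duration $C\kappa\log(d/\varepsilon)$, Proposition \ref{pr:contr} $ii)$ shows that we reach a time $t_2$ with
$$\E|z_{t_2}-\xi_{t_2}|^2\le\kappa\varepsilon/d .$$
By Proposition \ref{pr:guide}, this phase costs at most $CS\kappa\log(d/\varepsilon)$.

\smallskip\noindent\emph{Phase 3: merging.} We use a coupling by change of measure, as in \cite{ATW}. Let $T=t_2+\kappa/d$. We keep the same guide, but add the drift $v_t=(z_t-\xi_t)/(T-t)$ to the equation of $\xi$. The equation of $z$ is not modified, so $X$ is still a clock. By convexity of the $V_i$,
$$\frac{\rmd}{\rmd t}|z_t-\xi_t|^2\le-\frac2{T-t}|z_t-\xi_t|^2 .$$
Hence $|v_t|\le d|z_{t_2}-\xi_{t_2}|/\kappa$ and $\xi_T=z_T$. Lemma \ref{le:girs} gives $\Ent(\mathrm{Law}(\xi_t)\mid\mu)\le\varepsilon/4$ on $[t_2,T]$. In particular, $J_T\le\varepsilon$.

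It remains to count the jumps of this phase. By Proposition \ref{pr:growth} $i)$, the total rate out of label $i$ is at most
$$|g_i|+\frac1n\sum_j|g_j|\le Cd+C\sqrt{\bar V}\sqrt{V_i+V},$$
evaluated at $\xi_t$. The variational formula for the entropy and $\mu(e^{\bar V/2})\le2^d$ give $\E\bar V(\xi_t)\le Cd$, and hence $\E V(\xi_t)\le CS^2$. Next, It\^o's formula for $|z|^2$ and the inequality $\langle z,\nabla V_i(z)\rangle\ge V_i(z)-V_i(0)$ give
$$2\,\E\int_{t_2}^TV_{X_t}(z_t)\,\rmd t\le\E|z_{t_2}|^2+\frac{2\kappa}d\Big(\max_iV_i(0)+d\Big)\le C\kappa S^2 .$$
Here we used $\E|z_{t_2}|^2\le CD^2$, which follows from Proposition \ref{pr:contr} $i)$. Smoothness and positivity give $V_i(\xi)\le2V_i(z)+C|z-\xi|^2$, so the same bound holds for $V_{X_t}(\xi_t)$. By the Cauchy-Schwarz inequality, the cost of the phase is at most
$$C\kappa+C\sqrt\kappa\,\sqrt{\kappa S^2}\le CS\kappa .$$

The total duration is at most $C\kappa\log(nd/\varepsilon)$. Dividing by $n$ gives the horizon in the original time.
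\end{proof}

\section{Technical results on KL and the potentials}\label{s:KL}

\subsection{Growth properties}

\begin{proposition}\label{pr:growth}
Assume $\Hyp^r_{KL}(\mathfrak c,L)$, $\Hyp_{\pi_0}(L_0)$ and $\Hyp_{\min}(K)$.
\begin{itemize}
\item[$i)$] Each $F\in\{V_1,\ldots,V_n,V\}$ is positive and satisfies $F(0)\le CS^2$ and
$$\frac{\mathfrak c}\kappa\Big(\frac F{S^2}\Big)^{-r}I\preceq\nabla^2F\preceq CI,\qquad|\nabla F|^2\le C(F-\min F),\qquad|z|\le CD\Big(1+\frac{F(z)}{S^2}\Big).$$
In particular, $|z^\star|\le CD$.
\item[$ii)$] For $\tau\in[1,S^2/d]$,
$$\mu^\tau\big(e^{\bar V/(2\tau)}\big)\le2^d,\quad\mu^\tau\big(e^{\bar V/(2\tau d)}\big)\le2,\quad\mu^\tau(V)\le CS^2,\quad\mu^\tau(|z-z^\star|^4)\le C(\kappa\tau d)^2 .$$
\end{itemize}
\end{proposition}

\begin{proof}
$i)$ The Hessian bounds for $V_i$ follow from $\ell_i(z/\sqrt n)\le V_i(z)/n$ and $\kappa=(S^2/n)^r$. They pass to $V$ by Jensen's inequality, as in \cite{CGG}. The gradient bound holds for any function that is bounded below and has a Lipschitz gradient.

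The minimizer $z_i$ of $V_i$ satisfies $|z_i|\le KS$ and $V_i(z_i)\le KS^2$, so $V_i(0)\le CS^2$. On the segment from its minimizer to $z$, the convex function $F$ is at most $F(z)$. Taylor's formula then gives
\begin{equation}\label{eq:quad}
|z-\arg\min F|^2\le C\kappa\,\big(F(z)-\min F\big)\big(F(z)/S^2\big)^r .
\end{equation}
Thus $|z-z_i|\le CD(V_i(z)/S^2)^{(1+r)/2}$, which proves the last bound for $V_i$. Averaging over $i$ gives it for $V$.

$ii)$ By convexity, $\bar V(z^\star+z/2)\le\bar V(z^\star+z)/2$. Hence $\int e^{-\bar V/(2\tau)}\le2^d\int e^{-\bar V/\tau}$, which is the first bound. The second follows from Jensen's inequality, and it implies $\mu^\tau(\bar V^p)\le C(\tau d)^p$ for $p\le4$. Since $V\le CS^2+\bar V$ and $\tau d\le S^2$, we obtain the third. Finally, \eqref{eq:quad} gives $|z-z^\star|^2\le C\kappa\bar V(1+\bar V/S^2)$, and the fourth bound follows.
\end{proof}

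\subsection{Properties of the hard posterior}

\begin{proof}[Proof of Proposition \ref{pr:model}]
Let $\pi_0$ be the centered Gaussian law with independent coordinates, of variance $\kappa$ for coordinate $k+1$ and $1$ for the others. It satisfies $\Hyp_{\pi_0}(1)$, and
$$-\log\pi_0(z/\sqrt n)=P(z)+\tfrac d2\log(2\pi)+\tfrac12\log\kappa,\qquad P(z)=\frac{|x|^2+y^2/\kappa+|x'|^2}{2n}.$$
We define
$$F_i=V^\circ-P+\langle b_i,x\rangle,\qquad\ell_i(\theta)=\frac{F_i(\sqrt n\,\theta)-\min F_i}n+\iota,$$
where $\iota=1$ if $r>0$ and $\iota=1/n$ if $r=0$. In both cases, $\ell_i>0$ and $\ell_i^{-r}\le1$.

The function $\ell_i$ depends only on the class $j$ of $i$, and we also denote it by $\ell^{(j)}$. We take the location model $p_\theta(j,u)=\exp(-\ell^{(j)}(\theta-u))$ on $\{1,\ldots,k\}\times\R^d$. The reference measure on the $j$-th copy of $\R^d$ is Lebesgue measure divided by $k\int e^{-\ell^{(j)}}$. The sample $\X_i=(j(i),0)$ then produces the potentials of Subsection \ref{ss:hard}.

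\emph{Curvature.} By \eqref{eq:Gamma}, we have $\frac12\mathrm{diag}(I,\kappa^{-1},I)\preceq\nabla^2F_i\preceq6I$. Since $\nabla^2\ell_i(\theta)=\nabla^2F_i(\sqrt n\,\theta)$, it remains to prove that $\nabla^2F_i\succeq\frac1{16}\ell_i^{-r}I$. There are three cases.
\begin{itemize}
\item If $y\le-M-1$, the last term of \eqref{eq:V} gives $\nabla^2F_i\succeq\frac12I$.

\item If $|x|+y\ge M+1$, the Hessian $\mathsf H$ of $\Gamma(x,y-M)$ satisfies $0\preceq\mathsf H\preceq2I$ and $\mathsf H_{yy}\ge1$. For $u=(u_x,u_y)$, this implies $\langle u,\mathsf Hu\rangle\ge\frac12u_y^2-2|u_x|^2$. So $\frac12|u_x|^2+\frac18\langle u,\mathsf Hu\rangle\ge\frac1{16}|u|^2$, and $\nabla^2F_i\succeq\frac1{16}I$.

\item Otherwise, $|x|\le2M+2\le3M$. Since $\frac12s^2-\frac1{2n}(s+a)^2\ge-a^2$, we have on all of $\R^d$
\begin{equation}\label{eq:Flow}
F_i\ge\tfrac14\big(|x|^2+|x'|^2\big)+\Psi(|y|-M)-|b_i||x|-a^2 .
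\end{equation}
On the other hand, $F_i(0)=a^2/2$ and $\nabla_xF_i(0)=b_i$, so smoothness gives $\min F_i\le a^2/2-|b_i|^2/12$. Using $|b_i|\ge500M$ and $a\le M$, we get
$$F_i-\min F_i\ge\frac{|b_i|^2}{12}-3M|b_i|-\frac{3a^2}2\ge M^2\ge S^2 .$$
Hence $\ell_i\ge R^2$ and $\nabla^2F_i\succeq\frac1{2\kappa}I\succeq\frac12\ell_i^{-r}I$.
\end{itemize}

\emph{Minimizers.} The minimizers of $F_i$ and of $F_i+P$ lie in $\{F_i\le a^2/2\}$. By \eqref{eq:Flow} and $\Psi(u)\ge\frac12(u-1)_+^2$, this set is contained in a centered ball of radius $CS$, with $C$ depending only on $r$. Thus $|\arg\min U_i|\le CR$. Evaluating $U_i$ at the minimizer of $\ell_i$ gives
$$\min U_i\le CS^2/n+\tfrac d2\log(2\pi)+\tfrac12\log\kappa+n\iota\le C(R^2+n\one_{r>0}).\qedhere$$
\end{proof}

\section{Contraction and boundedness of the coupled semi-group}\label{s:semi}

We weight the distance by a Lyapunov function, an idea used in \cite{HMS,EGZ}. Where the curvature is of order $1/\kappa$ or more, the distance contracts. Elsewhere, the weight does.

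\begin{proof}[Proof of Proposition \ref{pr:contr}]
Let $\mathcal A_i$ be the generator of the pair
$$\rmd z=-\nabla V_i(z)\,\rmd t+\sqrt2\,\rmd B,\qquad\rmd\xi=-\nabla V_i(\xi)\,\rmd t+\sqrt{2\tau}\,\rmd B .$$
The functions to which we apply it do not depend on the label. It therefore suffices to bound $\mathcal A_i$ uniformly in $i$. Bounds on expectations then follow from It\^o's formula, localization and Fatou's lemma.

\emph{Drift of the weight.} We write $\Omega=e^{\gamma\Phi}$ and $\mathcal E=(V_i(z)+V_i(\xi))/S^2$. Then
$$\nabla\Phi=\frac{(z,\xi)}{D^2\Phi},\qquad|\nabla\Phi|\le\frac1D,\qquad\nabla^2\Phi\preceq\frac I{D^2\Phi}.$$
Using $\langle z,\nabla V_i(z)\rangle\ge V_i(z)-V_i(0)$, $V_i(0)\le CS^2$ and $\tau d\le S^2$, we obtain
$$\frac{\mathcal A_i\Omega}\Omega\le\gamma\,\frac{2V_i(0)-S^2\mathcal E+(1+\tau)d}{D^2\Phi}+\frac{\gamma^2(1+\tau)}{D^2}\le\frac\gamma\kappa\Big(\frac{C_1-\mathcal E}\Phi+2\gamma\Big).$$
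Proposition \ref{pr:growth} gives $1\le\Phi\le C_2(1+\mathcal E)$. Outside $\mathcal K_i=\{\mathcal E\le2C_1+1\}$, we have $C_1-\mathcal E\le-(1+\mathcal E)/2$. Hence, for all $\gamma\le1/(8C_2)$,
\begin{equation}\label{eq:lyap}
\mathcal A_i\Omega\le\frac\gamma\kappa\big(-c_2+C_3\one_{\mathcal K_i}\big)\Omega,\qquad c_2=\frac1{4C_2},
\end{equation}
with $C_3$ independent of $\gamma$. Moreover, $\Omega\le C$ on $\mathcal K_i$.

\emph{Proof of $i)$.} We repeat this computation without the terms in $\xi$ and with $2\gamma$ in place of $\gamma$. For small $\gamma$, it gives $\mathcal A_i\omega^2\le\frac{2\gamma}\kappa(C-c_2\omega^2)$. By $\Hyp_{n_0}$ and $D^2\ge d$, we have $\E\,\omega(z_0)^2\le C$, and therefore $\sup_t\E\,\omega(z_t)^2\le C$.

By Proposition \ref{pr:growth} $i)$, $\omega^2\le\exp(C\gamma(1+\bar V/S^2))$. Since $S^2\ge\tau d$, point $ii)$ of that proposition gives $\mu^\tau(\omega^2)\le C$ for small $\gamma$.

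\emph{Proof of $ii)$.} Let $Y=z-\xi$. On $\mathcal K_i$, convexity gives $V_i\le CS^2$ along the segment $[z,\xi]$, so $\nabla^2V_i\succeq(c_1/\kappa)I$ on this segment for a constant $c_1>0$. Using convexity alone outside $\mathcal K_i$, we get
$$\mathcal A_i|Y|^2\le-\frac{2c_1}\kappa|Y|^2\one_{\mathcal K_i}+2\tau d\,\one_{\tau>1}.$$
The covariation rate of $\Omega$ and $|Y|^2$ vanishes if $\tau=1$. If $\tau>1$, it is at most
$$\frac{6\gamma\tau}D\,\Omega|Y|\le\frac{c_2\gamma}{2\kappa}\Omega|Y|^2+C\frac{\tau^2}{S^2}\Omega\le\frac{c_2\gamma}{2\kappa}\Omega|Y|^2+C\tau\Omega .$$
We now fix $\gamma$ small enough for $i)$ to hold and for $C_3\gamma\le2c_1$. With \eqref{eq:lyap}, the product rule gives
$$\mathcal A_i\big(\Omega|Y|^2\big)\le-\frac{c_2\gamma}{2\kappa}\,\Omega|Y|^2+C\tau d\,\Omega\,\one_{\tau>1}.$$
Finally, $\E\,\Omega(z_t,\xi_t)\le\E[\omega(z_t)\omega(\xi_t)]\le C$, by $i)$ and $\xi_t\sim\mu^\tau$. Gronwall's lemma concludes the proof.
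\end{proof}

\end{document}
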